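# The Full-Period Discrepancy of Automatic Ratio-of-Uniforms Sampling

Claude

*Autonomous unpublished manuscript*

The automatic ratio-of-uniforms algorithm obtains most variates by inversion, and is therefore expected to inherit the quality of its uniform source. We fix its polygons, feed it one full period of a linear congruential generator with modulus $M$, and determine the Kolmogorov distance between output and target. Inversion gives order $1/M$. We show that the algorithm gives order $M^{-1/2}$. The lower bound holds for every generator with a good two-dimensional spectral test, if the envelope has an end segment without squeeze and the squeeze covers more than three quarters of it. The upper bound holds on average over the multiplier, for sufficiently fine polygons and prime moduli with $\varphi(M-1)\ge M/10$. For such polygons and moduli a rearranged algorithm achieves $O(M^{-3/4}\log M)$ on average over multiplier and increment. The exponent $3/4$ is exact under a curvature condition that the normal density satisfies.

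Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

Additional Key Words and Phrases: ratio of uniforms, T-concave, linear congruential generator, discrepancy, spectral test

## 1. INTRODUCTION

A method for non-uniform variates that is exact for independent uniforms need not be accurate for pseudo-random ones. The ratio-of-uniforms method of Kinderman and Monahan [1977] is a well-known example. Hörmann [1994] showed that with a linear congruential generator (LCG) of modulus $M$ its output misses an interval of probability of order $M^{-1/2}$. Inversion reproduces the target distribution function up to $O(1/M)$.

Leydold [1999] encloses the ratio-of-uniforms region between two polygons. Only a small fraction $\varrho$ of the trials of his algorithm `arou` needs a second uniform, and the others use inversion. He argues that the defect is thereby avoided for small $\varrho$, and supports this with plots and tests. For fixed $M$ the algorithm does approach inversion as $\varrho\to0$. We ask the complementary question: *for a given pair of polygons, how fast does the error of a full period decrease with $M$?*

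The effect of LCGs on non-uniform generators has been studied largely by computation [Afflerbach and Hörmann 1992; Hörmann and Derflinger 1993; Leydold et al. 2000]. The closest theorems concern rejection driven by a designed set of $N$ pairs. Zhu and Dick [2017] obtain discrepancy $O(N^{-2/3})$ with Fibonacci lattices under a curvature assumption. With stratified random pairs, Zhu and Dick [2016] obtain $N^{-3/4}$ up to logarithms.

These results do not apply to `arou`. A trial reads one or two numbers from a single stream, so whether a trial starts at a given state depends on an unbounded stretch of the past. We know of no earlier discrepancy bound for this algorithm.

Let $D$ be the Kolmogorov distance over a full period, and let $\nu$ be the value of the two-dimensional spectral test. For fixed polygons and large $M$ we prove the following.

—If $\varrho<1/4$ and there is an end segment, then $D\ge c\,\nu/M$ for every full-period LCG. Good multipliers have $\nu\asymp\sqrt M$, so they all give $D\ge cM^{-1/2}$.

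—If the envelope has $n+1$ segments with $(n+1)\varrho\le0.09$, and $M$ is prime with $\varphi(M-1)\ge M/10$, then the mean of $D$ over the multiplier is $O(M^{-1/2})$.

—For the same moduli and $\varrho\le1/1500$, a variant with the same polygons has mean discrepancy $O(M^{-3/4}\log M)$ over multiplier and increment. This holds for every T-concave density. Under a curvature condition the mean is also at least $cM^{-3/4}$.

Section 2 describes the output of one period. Section 3 gives the lower bound. Section 4 treats the skipped states and proves the matching upper bound. Section 5 analyses the variant, and section 6 notes the limits of the results.

## 2. THE OUTPUT OF ONE PERIOD

### The algorithm

Let $g$ be integrable and T-concave, that is, let $W=g^{-1/2}$ be convex. Let $F$ be the distribution function of the density proportional to $g$. The region
$$\mathcal A=\{(v,u):0<u\le\sqrt{g(v/u)}\}$$
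is convex, and the ratio $v/u$ of a uniform point of $\mathcal A$ has distribution $F$.

Tangents and secants at fixed construction points give a bounded envelope $P^e$ and a squeeze $P^s$. The rays through these points cut $P^e$ into segments $S_0,\dots,S_n$. Each consists of a triangle $S_i^s\subset P^s$ and an outer triangle $S_i^o$. Put
$$\beta_i=|S_i^o|/|P^e|,\qquad \varrho=\sum_i\beta_i .$$
An *end segment* has no triangle $S_i^s$ and meets $\mathcal A$ in positive area. There is one whenever the support is unbounded or $g$ tends to zero at one of its ends.

The unit interval is divided in proportion to the areas of the triangles. Let $B_i$ be the interval belonging to $S_i^o$, and let $B=\bigcup B_i$.

**Algorithm** `arou` (one trial)

1. Read $R$.
2. If $R$ belongs to a triangle $S_i^s$, return a ratio in $S_i^s$ by inversion.
3. Otherwise $R\in B_i$. Rescale it affinely to $R_1\in[0,1]$ and read $R'$.
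4. Use the three spacings of $R_1,R'$ in $[0,1]$ as barycentric coordinates of $(v,u)\in S_i^o$.
5. If $(v,u)\in\mathcal A$, return $v/u$.

Let $G_x\subset[0,1)^2$ be the set of pairs $(R,R')$ for which a trial returns a value at most $x$, and let $G=G_\infty$. Exactness means that $|G_x|=|G|F(x)$. Step 4 is affine on each half of $B_i\times[0,1)$. Hence $G_x$ is a disjoint union of at most $3(n+1)$ convex sets.

### The uniform source

The states satisfy $z_{j+1}=Lz_j$, where $Lz=az+b\bmod M$, and the numbers read are $z_j/M$. *Full period* means period $M$, or period $M-1$ with $M$ prime and $a$ a primitive root.

The pairs $(z,Lz)/M$ lie in a translate of a lattice of covolume $1/M$. Its shortest vector has length $\nu/M$, where
$$\nu=\min\{|h|:h\in\mathbb Z^2\setminus\{0\},\ h_0+ah_1\equiv0\bmod M\}\le\sqrt{2M}.$$
Its covering radius is $O(1/\nu)$. We identify a state $z$ with the number $z/M$.

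Constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $g$ and the polygons. Throughout, $M$ is sufficiently large in terms of these data.

### Skipped states

Put $\sigma(z)=1$ if a trial starts at $z$, and $\sigma(z)=0$ otherwise. Then
$$\sigma(Lz)=1-1_B(z)\,\sigma(z).\tag{1}$$
Once a state outside $B$ has been read, the seed no longer affects $\sigma$. The output is therefore eventually periodic.

Let $N$ be the number of variates in one period of the LCG, and let $F_L$ be their empirical distribution function. Define
$$D=\sup_x|F_L(x)-F(x)|.$$
Thus $D$ is the error in the law of a variate taken at a random position of the stream. If neither $z$ nor $L^{-1}z$ is in $B$, then $z$ yields a variate. Consequently
$$(1-2\varrho)M-C\le N\le M,\qquad D\ge 1/(2M).\tag{2}$$

## 3. A LOWER BOUND FOR EVERY GENERATOR

In an end segment the algorithm takes ratios of lattice points, so we can look for a hole as Hörmann [1994] does. (See Marklof and Strömbergsson [2010] for directions in translated lattices.) However, step 4 superimposes two lattices, and one may fill the holes of the other. We show that it cannot fill them completely.

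THEOREM 1. *Suppose that $\varrho<1/4$ and that there is an end segment. Then every full-period LCG with sufficiently large modulus satisfies $D\ge c\,\nu/M$.*

PROOF. Put $\delta=\nu/M$, and suppose that $D/\delta\to0$ along a sequence of generators. By (2), $\nu\to\infty$, and hence $\delta\to0$. We pass to subsequences freely.

*Two lattices.* For the end segment, both affine maps of step 4 have Jacobian $2|P^e|$. They send the pairs $(z,Lz)/M$ into translates of two lattices $\Lambda_1,\Lambda_2$ of covolume $2|P^e|/M$. Each has shortest vector of length $\asymp\delta$ and covering radius $O(1/\nu)$.

We may assume that the directions of both shortest vectors converge. Choose three disjoint compact intervals of ratios, interior to both the end segment and the support of $g$. One of them, $I$, contains neither limit direction. Two nonparallel lattice vectors have determinant at least the covolume. Therefore:

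(∗) Nonzero vectors of $\Lambda_1$ or $\Lambda_2$ whose directions approach $I$ have length at least $c/\nu$.

By the bound on the covering radius, $\Lambda_1$ contains a primitive vector $w$ with ratio $x^*\in I$ and length $O(1/\nu)$. By (∗), $|w|\asymp1/\nu$.

*Rescaling.* Use the coordinates
$$y=\frac{v-x^*u}{\delta\sqrt{g(x^*)}},\qquad s=\frac{u}{\sqrt{g(x^*)}},\qquad t=\frac ys .$$
Then $v/u=x^*+\delta t$. For bounded $t$, the region $\mathcal A$ becomes $0<s\le1+o(1)$. Both lattices now have covolume
$$\varepsilon=\frac{2|P^e|}{M\delta g(x^*)}\asymp\frac1\nu .$$
Let $\mu_1,\mu_2$ put mass $\varepsilon$ on each point of the two translates.

Call a measure a *comb* of spacing $\lambda>0$ if it equals $\lambda\,ds$ on each of the lines $y=\tau s+\lambda(j+\gamma)$, $j\in\mathbb Z$. The vector $w$ now has $y=0$ and $|s|\asymp\varepsilon$. So $\mu_1$ converges vaguely to a comb.

Let $(y_0,s_0)$ be a shortest vector of the rescaled $\Lambda_2$. Its length is $\ell=O(\sqrt\varepsilon)$, and the lattice lines parallel to it are $\varepsilon/\ell$ apart. If $\varepsilon/\ell\to0$, then $\mu_2$ converges to Lebesgue measure.

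Otherwise we may assume $\ell=O(\varepsilon)$. In the original coordinates this vector has length at least $c\delta$, while $|v-x^*u|=o(\delta)$. Its direction therefore approaches that of $w$, and (∗) gives $|s_0|\ge c\varepsilon$. Thus $y_0/s_0$ is bounded and $\varepsilon/|s_0|\asymp1$. In this case $\mu_2$ also converges to a comb.

*A deficient interval.* Restrict the limits to $0<s\le1$ and project them to the $t$-axis. Lebesgue measure gives the density $1/2$. For a comb, take $\gamma\in(0,1]$. At $t=\tau+\lambda r$ with $r>0$, its projection has density
$$r^{-2}\sum_{j\ge0,\ j+\gamma\le r}(j+\gamma).$$
The picture for $t<\tau$ is symmetric, and there may be an atom at $\tau$. Two facts follow.

First, the projection vanishes on an open interval of length $\lambda$.

Second, every open interval of length at least $\lambda$ has a subinterval on which the density is at most $1/2$. Indeed, the density vanishes immediately to the right of $\tau$. Immediately before $r=m+\gamma$, where $m\ge0$ is an integer, it is below $1/2$, because
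$$m\gamma+m(m-1)/2<(m+\gamma)^2/2 .$$
An interval of length at least $\lambda$ to the right of $\tau$ contains a left neighborhood of such a point. Intervals to the left of $\tau$ are treated symmetrically.

Apply the first fact to the comb of larger spacing, or to the only comb. Apply the second to the other limit, for which it is trivial in the Lebesgue case. We obtain a compact interval $J$ of positive length on which the two projections together have mass at most $|J|/2$.

*Conclusion.* All variates in $x^*+\delta J$ come from the end segment, and skipping states can only reduce their number. So there are at most $(1/2+o(1))|J|/\varepsilon$ of them. The $F$-probability of this interval is
$$\Pi=(1+o(1))\frac{|J|\,\delta g(x^*)}{2|\mathcal A|}\asymp\delta .$$
Since $|\mathcal A|\le|P^e|$, the number of variates is at most $(1/2+o(1))M\Pi$. By (2),
$$2D\ge\Big(1-\frac1{2(1-2\varrho)}-o(1)\Big)\Pi\ge c\delta,$$
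a contradiction. □

## 4. AVERAGING OVER THE MULTIPLIER

From now on $M=p$ is a prime with $\varphi(p-1)\ge p/10$. This includes every prime below $2^{128}$ and a positive proportion of all primes. The multiplier $a$ is uniform among the primitive roots. The increment $b$ is independent and uniform on $\mathbb Z_p$, and $\mathbb E$ denotes expectation.

Write $e_p(z)=\exp(2\pi iz/p)$. Fourier coefficients on $\mathbb Z_p^k$ are normalized so that the zeroth one is the mean.

We count roots of polynomials, as in Korobov's construction of lattice rules (see Niederreiter [1992]). A direct application loses a factor $\log p$ for each past state, which is too much, because about $\log p$ past states matter. We therefore split $1_B$ into pieces and truncate products of pieces by their size, in the manner of Smolyak [1963].

### Splitting the set $B$

Put $K_\theta=2^{1-\theta}+4^{-\theta}/(1-2^{-\theta})$. Then $K_{1/2}<3.13$ and $K_{1/4}<6.13$.

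LEMMA 2. *Let $B$ consist of a fixed number of intervals of lengths $\beta_i\le1/4$. On $\mathbb Z_p$, the function $1_B$ is a sum of $O(\log p)$ functions $\psi\ge0$ with the following properties. For each $\psi$ there is a positive definite function $\omega_\psi\ge|\hat\psi|$ such that*
$$V_\psi:=\hat\psi(0)=\omega_\psi(0),\qquad A_\psi:=\sum_h\omega_\psi(h)\le2,\qquad V_\psi\le A_\psi/2 .$$
*Moreover, for $0<\theta<1$,*
$$\sum_\psi A_\psi^{1-\theta}V_\psi^\theta\le K_\theta\sum_i(\beta_i+2/p)^\theta.\tag{3}$$

PROOF. Translate one interval to $\{1,\dots,m\}$. For $2w\le m+1$ let
$$\tau_w(z)=\max\{0,\min(1,\ z/w,\ (m+1-z)/w)\}.$$
Then $\tau_1$ is the indicator of the interval. Choose the power of two $w_0$ with $2w_0\le m+1<4w_0$. For $w=1,2,4,\dots,w_0/2$, the difference $\tau_w-\tau_{2w}$ is the sum of two tents of height $1/2$ and half-width $w$. The pieces are these tents and $\tau_{w_0}$.

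Each piece has the form $(\gamma/w)\,1_J*1_{J'}$ for intervals with $|J|=w\le|J'|=w'$. For a tent, $\gamma=1/2$ and $w'=w$. For $\tau_{w_0}$, $\gamma=1$ and $w'=m+1-w_0<3w_0$. Set
$$\omega_\psi=\frac{\gamma p}{2w}\Big(\frac{w'}w|\hat1_J|^2+\frac w{w'}|\hat1_{J'}|^2\Big).$$
This function is positive definite, and it dominates $|\hat\psi|$ by the inequality of the means. We find $V_\psi=\gamma w'/p$ and $A_\psi=\gamma(1+w'/w)/2$.

The piece $\tau_{w_0}$ contributes at most $2^{1-\theta}((m+1)/p)^\theta$ to (3). The two tents of half-width $w\le(m+1)/4$ contribute $(w/p)^\theta$ together. Summing the geometric series gives (3). □

### Expanding the skipped states

For the rest of this subsection assume that
$$K_{\theta_0}\sum_i\beta_i^{\theta_0}<1,\qquad\text{where }\theta_0=1/2\text{ or }\theta_0=1/4.\tag{4}$$
By continuity there is a fixed $\theta<\theta_0$ for which the left side of (3) stays below a constant less than $1$.

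For a word $\alpha=(\psi_1,\dots,\psi_k)$ of pieces, let $V_\alpha=\prod V_{\psi_j}$ and $A_\alpha=\prod A_{\psi_j}$, and put
$$\Phi_\alpha(z)=\prod_{j=1}^k\psi_j(L^{-j}z).$$
The letter $k$ always denotes the length of $\alpha$. Call $\alpha$ *heavy* if $V_\alpha\ge A_\alpha/p$. The heavy words form a finite tree rooted at the empty word.

Summing a geometric series in $k$, and using $V_\alpha\le A_\alpha$, gives
$$\sum_\alpha(k+1)A_\alpha^{1-t}V_\alpha^t\le C\quad(\theta\le t\le1),\qquad \sum_{\alpha\text{ heavy}}(k+1)A_\alpha\le Cp^\theta.\tag{5}$$

Let $\zeta=b/(1-a)$ be the fixed point of $L$. It is uniform and independent of $a$. Define $\sigma(\zeta)\in\{1/2,1\}$ so that (1) holds there too. For a function $\Xi$ on $\mathbb Z_p^2$ put
$$Y(\Xi)=\frac1p\sum_z\sigma(z)\Xi(z,Lz),\qquad Y_\alpha(\Xi)=\frac1p\sum_z\Phi_\alpha(z)\Xi(z,Lz).$$

Write $h=(h',h_0,h_1)\in\mathbb Z_p^{k+2}$, where $h'=(h_{-k},\dots,h_{-1})$, and let $h(a)=\sum_jh_ja^j$. Put
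$$\gamma_\alpha(h')=\prod_j\hat\psi_j(h_{-j}),\qquad\omega_\alpha(h')=\prod_j\omega_{\psi_j}(h_{-j}).$$
Since $L^jz=\zeta+a^j(z-\zeta)$, Fourier inversion gives
$$Y_\alpha(\Xi)=\sum_{h(a)=0}\gamma_\alpha(h')\,\hat\Xi(h_0,h_1)\,e_p(\zeta h(1)).\tag{6}$$
A nonzero polynomial of degree at most $k+1$ has at most $k+1$ roots, so
$$\Pr(h(a)=0)\le10(k+1)/p\qquad(h\ne0).\tag{7}$$

LEMMA 3. *Under (4), there is a quantity $\mathcal R$, depending on $a$ but not on $b$ or $\Xi$, such that*
$$\Big|Y(\Xi)-\sum_{\alpha\ \mathrm{heavy}}(-1)^kY_\alpha(\Xi)\Big|\le\mathcal R\max|\Xi|,\qquad\mathbb E\mathcal R\le Cp^{\theta-1}\log p .$$
*Moreover,*
$$D\le C\Big(\mathcal R+\frac1p+\sum_{\alpha\ \mathrm{heavy}}\sup_x\big|Y_\alpha(1_{G_x})-V_\alpha|G_x|\big|\Big).\tag{8}$$

PROOF. By (1),
$$\Phi_\alpha\cdot(\sigma\circ L^{-k})=\Phi_\alpha-\sum_\psi\Phi_{\alpha\psi}\cdot(\sigma\circ L^{-k-1}).$$
Apply this at every heavy word, starting from the empty one. Call a word a *leaf* if it is not heavy but its parent is. Since $0\le\sigma\le1$,
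$$\Big|\sigma-\sum_{\alpha\text{ heavy}}(-1)^k\Phi_\alpha\Big|\le\sum_{\alpha\text{ leaf}}\Phi_\alpha .$$

Let $\mathcal R$ be the sum over all leaves of $\max_bY_\alpha(1)$. By (6) and (7), a leaf contributes in expectation at most
$$V_\alpha+10(k+1)A_\alpha/p\le11(k+1)A_\alpha/p .$$
Each heavy word has $O(\log p)$ children, and $A_\psi\le2$. So (5) gives the bound on $\mathbb E\mathcal R$.

Let $\bar\sigma=\sum_{\alpha\text{ heavy}}(-1)^kV_\alpha$. The fixed point contributes at most $1/p$ to $Y(1_{G_x})$. Hence
$$(N/p)F_L(x)=\bar\sigma|G|F(x)+E(x),$$
where $\sup|E|$ is at most the bracket in (8). It follows that $F_L-F=(p/N)(E-F\,E(\infty))$. Now use (2). □

### The order of the discrepancy

THEOREM 4. *Suppose that $\sum_i\sqrt{\beta_i}\le0.3$, as is the case if $(n+1)\varrho\le0.09$. For large primes with $\varphi(p-1)\ge p/10$, algorithm* `arou` *satisfies*
$$\mathbb E\max_bD\le Cp^{-1/2}.$$

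PROOF. Condition (4) holds with $\theta_0=1/2$. Fix a heavy word $\alpha$ and put
$$\eta=\sqrt{A_\alpha/(pV_\alpha)}\in[p^{-1/2},1].$$

Let $K\subset[0,1)^2$ be convex. Convolve the indicators of its inner and outer parallel sets at distance $\eta$ with a smooth probability kernel of radius $\eta$, and periodize. This gives functions $f^-\le1_K\le f^+$ with means $|K|+O(\eta)$. The parallel sets have bounded perimeter. So the Fourier coefficients of $f^\pm$ at $h\in\mathbb Z^2\setminus\{0\}$ are at most
$$C|h|^{-1}(1+\eta|h|)^{-2}.$$

Restriction to the grid adds up coefficients that are congruent modulo $p$. The discrete means are still $|K|+O(\eta)$. The discrete coefficients have a majorant $\rho(h_0,h_1)$, independent of $K$, whose sum is $O(1/\eta)$.

Because $\Phi_\alpha\ge0$, the value $Y_\alpha(1_K)$ lies between $Y_\alpha(f^-)$ and $Y_\alpha(f^+)$. By (6),
$$\max_b\sup_K\big|Y_\alpha(1_K)-V_\alpha|K|\big|\le C\eta V_\alpha+\sum_{h\ne0,\ h(a)=0}\omega_\alpha(h')\rho(h_0,h_1).$$
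By (7), the right side has expectation at most
$$C\eta V_\alpha+C(k+1)\frac{A_\alpha}{\eta p}\le C(k+1)\sqrt{A_\alpha V_\alpha/p}.$$

Each $G_x$ is a union of boundedly many disjoint convex sets. The result follows from (8), (5) and $\theta<1/2$. □

Well placed construction points give $\varrho=O(n^{-2})$ [Leydold 1999, section 4]. The hypothesis of Theorem 4 then holds for large $n$.

COROLLARY 5. *Assume the hypotheses of Theorem 4 and that there is an end segment. For every $\epsilon>0$ there is a constant $K$, independent of $p$, such that*
$$K^{-1}p^{-1/2}\le D\le Kp^{-1/2}$$
*for all increments and all but a fraction $\epsilon$ of the primitive roots.*

PROOF. A pair $\pm(h_0,h_1)$ with $0<|h|<p$ lies in the spectral lattice of at most one multiplier. Counting such pairs gives
$$\Pr(\nu\le t\sqrt p)\le30t^2\qquad(0<t<1).\tag{9}$$
Also $\varrho\le0.09$. Combine Theorem 1 and (9) with Theorem 4 and Markov's inequality. □

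## 5. A VARIANT WITH SMALLER DISCREPANCY

### The algorithm

The defect in section 3 arises because the line $v=xu$ turns through lattice directions as $x$ varies. It disappears if the ratio depends on the first uniform only.

Let $\bar g$ and $\underline g$ be the functions whose ratio-of-uniforms regions are $P^e$ and $P^s$, and assume $\varrho>0$.

**Algorithm** `arou_inv` (one trial)

1. Read $R$.
2. If $R<1-\varrho$, return the $R/(1-\varrho)$-quantile of the density proportional to $\underline g$.
3. Otherwise let $X$ be the $(R-1+\varrho)/\varrho$-quantile of the density proportional to $\bar g-\underline g$.
4. Read $R'$. Return $X$ if $R'\le(g-\underline g)(X)/(\bar g-\underline g)(X)$.

We reject at the finitely many values of $R$ for which step 4 is undefined. The returned density is proportional to $\underline g+(g-\underline g)$, so the algorithm is exact. Both $\bar g$ and $\underline g$ have piecewise fractional linear primitives, so step 3 requires only a quadratic equation.

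This decomposition is not new. Leydold [1999, Remark 1] mentions it, with credit to Hörmann, and sets it aside on numerical grounds. We have also collected all outer triangles into the single interval $B=[1-\varrho,1)$.

Write $X(r)$ for the candidate produced by $R=r$, and $q(r)$ for its acceptance probability. Then $G=\{(r,r'):r'\le q(r)\}$. The set $G_x$ is the part of $G$ above at most two intervals of values of $r$.

The function $q$ has bounded variation. To see this, put $W_e=\bar g^{-1/2}$ and $W_s=\underline g^{-1/2}$, and cut the axis at the ratios of the vertices of both polygons. On a piece with a squeeze, $W_e$ and $W_s$ are affine and agree with $W$ at one endpoint. The acceptance probability there is
$$\frac{W_s-W}{W_s-W_e}\cdot\frac{(W_s+W)W_e^2}{(W_s+W_e)W^2}.$$
The first factor lies in $[0,1]$ and is monotone, by convexity of $W$. The second is formed from convex functions bounded away from zero and infinity.

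On an end segment the acceptance probability is $(W_e/W)^2$. This is monotone, since $W/W_e$ is quasiconvex and minimal at the construction point.

### Its discrepancy

THEOREM 6. *Let $g$ be T-concave and $0<\varrho\le1/1500$. For large primes with $\varphi(p-1)\ge p/10$, algorithm* `arou_inv` *satisfies*
$$\mathbb ED\le Cp^{-3/4}\log p .$$
*If $q$ is infinitely differentiable and not affine on some subinterval of $B$, then also $\mathbb ED\ge cp^{-3/4}$.*

Averaging over a shift of the lattice by Parseval's identity goes back to Kendall [1948]. Here the increment supplies only one random parameter for $k+2$ coordinates. Positive definiteness of $\omega_\alpha$ makes up for this.

PROOF OF THE UPPER BOUND. Since $1500^{1/4}>6.2$, condition (4) holds with $\theta_0=1/4$.

Let $\Gamma$ be the restriction of $1_G$ to $\mathbb Z_p^2$. As $q$ has bounded variation, a shift by $d$ in either coordinate changes $\Gamma$ at $O(dp)$ points. Apply Parseval's identity and average over $0\le d<\lceil p/H\rceil$. This gives
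$$\sum_{\|(h_0,h_1)\|>H}|\hat\Gamma(h_0,h_1)|^2\le C/H,\tag{10}$$
where $\|\cdot\|$ is the maximum norm of the least absolute residues.

Put $\Gamma_l(z,z')=e_p(lz)\Gamma(z,z')$. The Fourier coefficients of all intervals in $\mathbb Z_p$ have a common majorant with sum $O(\log p)$. Also, the discrete mean of $1_{G_x}$ is $|G_x|+O(1/p)$. By (8) and (5), it therefore suffices to prove the following for every $l$ and every heavy $\alpha$, where $A=A_\alpha$ and $V=V_\alpha$:
$$\mathbb E\big|Y_\alpha(\Gamma_l)-V\hat\Gamma_l(0)\big|\le C(k+1)\Big(\frac{A^{3/4}V^{1/4}}{p^{3/4}}+\frac{A\log p}p\Big).\tag{11}$$

For $H=2,4,8,\dots$, let $\mathcal Q_H$ be the block $H<\|(h_0-l,h_1)\|\le2H$. Let $\mathcal Q_1$ be the block $\|(h_0-l,h_1)\|\le2$. Denote by $\Delta_H$ the part of (6), for $\Xi=\Gamma_l$, with $h\ne0$ and $(h_0,h_1)\in\mathcal Q_H$.

By (10) and Cauchy–Schwarz, $\sum_{\mathcal Q_H}|\hat\Gamma_l|\le C\sqrt H$. Taking absolute values term by term and using (7), we get
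$$\mathbb E|\Delta_H|\le C(k+1)A\sqrt H/p.\tag{12}$$

For a second estimate, group the terms by the value $m=h(1)$. Parseval's identity in $\zeta$, followed by Cauchy–Schwarz within each group, gives $\mathbb E_\zeta|\Delta_H|^2\le\Sigma_1\Sigma_2$, where
$$\Sigma_1=\max_m\sum_{\substack{h(a)=0,\ h(1)=m\\|h_1|\le2H}}\omega_\alpha(h'),\qquad \Sigma_2=\sum_{\substack{h\ne0,\ h(a)=0\\(h_0,h_1)\in\mathcal Q_H}}\omega_\alpha(h')|\hat\Gamma_l(h_0,h_1)|^2 .$$
By (7) and (10), $\mathbb E\Sigma_2\le C(k+1)A/(pH)$.

To bound $\Sigma_1$, let $\Psi(h_1)=(1-|h_1|/(4H))_+$ if $8H\le p$, and let $\Psi=1$ otherwise. The function $\omega_\alpha(h')\Psi(h_1)$ is nonnegative and positive definite on $\mathbb Z_p^{k+2}$. It is a nonnegative combination of characters, so its sum over a coset of a subgroup is at most its sum over the subgroup. Hence
$$\Sigma_1\le2\sum_{h(a)=h(1)=0}\omega_\alpha(h')\Psi(h_1).$$

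The term $h=0$ of this sum equals $V$. The condition $h(1)=0$ determines $h_0$, so the other candidates have total weight at most $8HA$. By (7),
$$\mathbb E\Sigma_1\le2V+C(k+1)AH/p .$$
Cauchy–Schwarz over $a$ now yields
$$\mathbb E|\Delta_H|\le\sqrt{\mathbb E\Sigma_1\,\mathbb E\Sigma_2}\le C(k+1)\Big(\sqrt{\frac{AV}{pH}}+\frac Ap\Big).\tag{13}$$

Use (12) for $H\le\sqrt{pV/A}$ and (13) for larger $H$. Summing over the blocks proves (11). □

PROOF OF THE LOWER BOUND. We isolate one Fourier coefficient and show that the skipped states cannot cancel it.

*A test function.* Choose an open interval $J\subset B$ on which $X$ is continuous, $q$ is smooth, and neither $q'$ nor $q''$ vanishes. Fix a compact subinterval $J_0$. Choose $\chi$ supported in $X(J)$ such that $\chi\circ X$ is smooth and compactly supported on $J$, equals $1$ on $J_0$, and $\int\chi\,dF=0$. Put
$$\Xi(z,z')=\chi(X(z/p))\,\Gamma(z,z').$$
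Integration by parts and (2) give $|Y(\Xi)|\le CD$. Since $\chi\circ X$ has bounded variation, $\Xi$ satisfies (10).

*A large coefficient.* By (9), at least half of the primitive roots have $\nu\ge\sqrt p/8$. Consider only these. Their spectral lattices have covering radius $O(\sqrt p)$. So each contains a vector $h^*=(h_0^*,h_1^*)$ with
$$-h_0^*/h_1^*\in q'(J_0),\qquad|h_0^*|\asymp|h_1^*|\asymp\sqrt p .$$

Sum over $z'$ first. Columns outside $B$ contribute zero. The remaining Riemann sum has an integrand of total variation $O(1)$, so
$$\hat\Xi(h^*)=\frac1{2\pi ih_1^*}\int_J\chi(X(r))\,e^{-2\pi ih_0^*r}\big(1-e^{-2\pi ih_1^*q(r)}\big)\,dr+O(1/p).$$
The first term in the parentheses contributes $O(1/p)$. The second has exactly one stationary point, which is nondegenerate and lies in $J_0$. The method of stationary phase gives
$$|\hat\Xi(h^*)|\ge cp^{-3/4}.$$

*No cancellation.* Put $m=h_0^*+h_1^*$, and compute $\mathbb E_\zeta[Y(\Xi)e_p(-\zeta m)]$ from Lemma 3 and (6). Only terms with $h(a)=0$ and $h(1)=m$ remain.

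If $h'=0$, these equations force $(h_0,h_1)=h^*$. Such terms add up to $\bar\sigma\hat\Xi(h^*)$, and
$$\bar\sigma\ge1-\sum_{k\ge1}(\varrho+1/p)^k\ge1/2 .$$
Thus
$$C\,\mathbb E_\zeta D\ge cp^{-3/4}-C\mathcal R-\sum_{\alpha\text{ heavy}}Z_\alpha,\tag{14}$$
where
$$Z_\alpha=\sum_{h'\ne0,\ h(a)=0,\ h(1)=m}\omega_\alpha(h')|\hat\Xi(h_0,h_1)|.$$
Set $Z_\alpha=0$ for the multipliers that we have excluded.

Split $Z_\alpha$ into the blocks $\mathcal Q_H$ with $l=0$. Each block obeys (12). By Cauchy–Schwarz it is also at most $\sqrt{\Sigma_1'\Sigma_2}$. Here $\Sigma_2$ is formed with $\Xi$, and $\Sigma_1'\le\Sigma_1$ is the sum in $\Sigma_1$ for our value of $m$, restricted to $h'\ne0$. In particular, $\mathbb EZ_\alpha$ is bounded by the right side of (11).

For a term of $\Sigma_1'$, the vector $d=h-(0,h^*)$ is nonzero. It satisfies $d'=h'$, $d(a)=d(1)=0$ and $|d_1|\le2H+C\sqrt p$. Therefore (7) gives
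$$\mathbb E\Sigma_1'\le C(k+1)A(H+\sqrt p)/p .$$
Use this for $H>p^{1/4}$ and (12) for the other blocks. We obtain a second bound,
$$\mathbb EZ_\alpha\le C(k+1)Ap^{-7/8}.$$

Take the geometric mean of $A^{3/4}V^{1/4}p^{-3/4}$ and $Ap^{-7/8}$ with weights $4\theta$ and $1-4\theta$. The two bounds then give
$$\mathbb EZ_\alpha\le C(k+1)\big(A^{1-\theta}V^\theta p^{-7/8+\theta/2}+Ap^{-1}\log p\big).$$
Since $\theta<1/4$, (5) shows that the sum over heavy words is $o(p^{-3/4})$. So is $\mathbb E\mathcal R$. Averaging (14) over the multipliers considered completes the proof. □

*Remark 1.* The normal density satisfies the curvature condition for every choice of polygons. In the left end segment, $r-(1-\varrho)$ is proportional to $1/W_e(X(r))$, and $q=(gW_e^2)\circ X$. Thus $q$ is smooth and positive there. It tends to zero faster than every power of $r-(1-\varrho)$, so it is not affine.

## 6. A NOTE ON THE SCOPE OF THE RESULTS

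All statements concern exact arithmetic and the one-dimensional distribution of a full period. The constants depend on the polygons, so Theorem 1 is compatible with the good test results reported for small $\varrho$. It shows that refining the polygons to any fixed accuracy does not change the order $M^{-1/2}$ of the defect.

Theorems 1 and 4 include multiplicative generators. Theorem 6 averages over the increment, which amounts to adding one random constant modulo $p$ to all outputs of a multiplicative generator. We have not proved it for $b=0$, and we do not know whether its logarithm is necessary. The upper bounds for moduli that are powers of two also remain open.
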